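# The Span of Randomized Divide and Conquer with a Slowly Growing Toll

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail bounds in the style of Karp and Tassarotti measure the span $S(n)=b(n)+\max_i S(h_i(n))$ of a parallel algorithm in units of the toll $b(n)$. We determine the distribution of the span on this scale. We assume a fixed number of independent recursive calls, whose relative sizes converge at a polynomial rate to atomless limits, and a smooth toll that is unbounded but subpolynomial. For an explicit function $u$, we show that $(S(n)-u(n))/b(n)$ converges to a randomly shifted Gumbel law. We also obtain a tail bound of optimal order with no factor depending on $n$. For quicksort on $n$ distinct keys with toll $\ln n$,
$$u(n)=2.1555\ldots(\ln n)^2-2.4735\ldots(\ln n)^{4/3}-0.4686\ldots\ln n ,$$
where the second coefficient involves a zero of the Airy function. In this case we also find the joint limit law of work and span.

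## 1 Introduction

Consider an algorithm that divides an input of size $n$ into $k\ge2$ random parts and processes them in parallel. Its span satisfies
$$S(n)\overset{d}{=}b(n)+\max_{1\le i\le k}S(h_i(n)). \tag{1}$$
Here $b(n)\ge0$ is the toll, the sizes $h_i(n)$ lie in $\{0,\dots,n-1\}$, and $S(n)=0$ below some fixed positive size. Throughout, the recursive calls are independent given their sizes.

Tassarotti [17], extending Karp's theorem [9] for a single call, proved bounds of the form
$$\operatorname{Prob}[S(n)>u_0(n)+w\,b(n)]\le g_1(n)\,(m(n)/n)^w .$$
The function $m(n)$ bounds the expected size of the largest part, $u_0$ solves $u_0(n)=b(n)+u_0(m(n))$, and typically $g_1(n)=n$. His main example is quicksort with a logarithmic toll, for which the right side is $n(7/8)^w$. This is informative only when $w$ is at least of order $\ln n$, and then $w\,b(n)$ is as large as the span itself.

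We ask: *is there a function $u$ from which the span differs by only a bounded number of tolls? If so, what is $u$, and what is the law of the difference?*

The answer is known in two extreme cases. For $b=1$, the span of quicksort is the height of a random binary search tree, whose centering has terms of order $\ln n$ and $\ln\ln n$ [5, 14]. For polynomial tolls, $S(n)/b(n)$ converges without centering (see [8, 16]). We treat the tolls in between. We need more information about the split than [9, 17] do:

**(A)** There is a random vector $(V_1,\dots,V_k)\in(0,1)^k$ with atomless marginals that can be coupled with each $(h_i(n))_i$ so that $E|h_i(n)/n-V_i|=O(n^{-c})$, for some $c>0$.

Let $-a=-2.3381\ldots$ be the largest zero of the Airy function $\operatorname{Ai}$. The following are two special cases of our result.

**Theorem 1.** *Let $S(n)$ be the span of quicksort on $n$ distinct keys with toll $L=\ln n$. Let $\alpha=4.3110\ldots$ be the larger root of $\alpha\ln(2e/\alpha)=1$, let $\theta=1-1/\alpha$, and put*
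$$u(n)=\frac\alpha2L^2-\frac{3a}4\Big(\frac\alpha{2\theta}\Big)^{1/3}L^{4/3}-\Big(\frac1\theta-\frac56\Big)L .$$
*Then $\theta(S(n)-u(n))/L$ converges in distribution, and with all moments, to the variable $Y$ of Section 2. Moreover, for all large $n$ and all $w\ge0$,*
$$\operatorname{Prob}[S(n)>u(n)+wL]\le C(1+w)(2/\alpha)^w .$$

**Theorem 2.** *Assume (A), and let $b(n)=L^p$ with $L=\ln n$ and $p>0$. Let $\alpha,\theta,v,d$ be the constants of Section 2, which depend only on the laws of the $V_i$, and put*
$$u(n)=\frac{\alpha L^{p+1}}{p+1}-\frac{a\,v^{1/3}p^{2/3}}{\theta\,(p+1/3)}L^{p+1/3}-\frac{d+1/(2p)}\theta L^p .$$
*Then $\theta(S(n)-u(n))/b(n)\to Y$ in distribution. For all large $n$ and all $w\ge0$, we have $\operatorname{Prob}[S(n)>u(n)+w\,b(n)]\le C(1+w)e^{-\theta w}$.*

The general result, Theorem 3, also covers tolls such as $\ln\ln n$ and $e^{\sqrt{\ln n}}$. It gives exact tail asymptotics in a growing window as well. Two features distinguish this range of tolls:

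- The limit law is the same for all of them. Convergence holds along the whole sequence, whereas the distribution of the height oscillates [3].
- The centering is explicit up to $o(b(n))$. This is possible because the base case of an induction costs only an additive constant, which is negligible against $b(n)$.

Section 2 sets up the induction and describes $Y$. Section 3 constructs matching upper and lower bounds. Section 4 gives examples, including the joint law of work and span, and Section 5 discusses related work.

## 2 Comparison and the Limit Law

Put
$$\Phi(p_1,\dots,p_k)=1-\prod_i(1-p_i),\qquad Q(p)=\sum_ip_i-\Phi(p).$$
The polynomial $\Phi$ is non-decreasing in each coordinate on $(-\infty,1]^k$. For $p\in(0,1]^k$, the map $s\mapsto\Phi(sp)$ is strictly concave on $[0,1]$, so
$$\Phi(sp)>s\,\Phi(p)\qquad(0<s<1). \tag{2}$$
For measurable functions $F_n:\mathbb R\to[0,1]$, define
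$$(\mathcal TF)_n(r)=E\,\Phi\big(F_{h_1(n)}(r-b(n)),\dots,F_{h_k(n)}(r-b(n))\big).$$
Equation (1) says that $K_n(r)=\operatorname{Prob}[S(n)>r]$ satisfies $K_n=(\mathcal TK)_n$ outside the base case. As in Karp's method, we propose a bound for $K$ and verify it by induction.

**Lemma 1.** *Suppose that $(\mathcal TF)_n\le F_n$ for all large $n$, and that each $F_n$ equals $1$ near $-\infty$. Then for some $C$, $K_n(r+C)\le F_n(r)$ for all $n,r$. If instead $(\mathcal TF)_n\ge F_n$ for all large $n$, and each $F_n$ vanishes near $+\infty$, then for some $C$, $K_n(r-C)\ge F_n(r)$ for all $n,r$.*

*Proof.* Each $S(n)$ is bounded, so a large $C$ handles any finite set of sizes. The rest follows by induction, since $\mathcal T$ is monotone and commutes with translations of $r$. ∎

**Constants.** Assume (A), and let $M(s)=E\sum_iV_i^s$. There is a unique $\lambda>0$ with
$$\ln M(\lambda)=\lambda M'(\lambda)/M(\lambda).$$
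Indeed, $sM'/M-\ln M$ is strictly increasing and is negative near $0$. It equals the relative entropy of $z^s\nu(dz)/M(s)$ with respect to $\nu$, the sum of the laws of the $V_i$. This tends to infinity, because these measures concentrate at the top of the support of the atomless measure $\nu$.

Set
$$\theta=-\ln M(\lambda)>0,\qquad \alpha=\lambda/\theta,\qquad T_i=\ln(1/V_i),\qquad X_i=\lambda T_i-\theta .$$
Then $E\sum_ie^{-X_i}=1$ and $E\sum_iX_ie^{-X_i}=0$. Define a random variable $T\ge0$ by
$$\tilde E\,J(T)=E\sum_ie^{-X_i}J(T_i)$$
for bounded measurable $J$, and let $\xi=\lambda T-\theta$. Thus $\tilde E\xi=0$, $\tilde ET=1/\alpha$ and $\tilde Ee^\xi=k$. Finally, put
$$\sigma^2=\tilde E\xi^2,\qquad \mu=\tilde E\xi^3,\qquad v=\frac{\alpha\sigma^2}2,\qquad d=\frac{1-\theta}2-\frac\mu{6\sigma^2}.$$

**The limit.** Attach independent copies of $(X_1,\dots,X_k)$ to the nodes of the $k$-ary tree, as displacements of their children. Let $X(\mathbf i)$ be the total displacement of the node $\mathbf i$.

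We use the following facts from Buraczewski, Iksanov and Mallein [2, Section 1 and Theorem 2.2]. The derivative martingale $\sum_{|\mathbf i|=m}X(\mathbf i)e^{-X(\mathbf i)}$ converges almost surely to a variable $D\ge0$ that is not almost surely zero. For some constant $c_D$, as $z\to\infty$,
$$E[D;D\le z]=\ln z+c_D+o(1),\qquad z\operatorname{Prob}[D>z]\to1. \tag{3}$$
Their hypotheses hold because of the two identities for the $X_i$ above, and because the displacements are nonarithmetic, bounded below and bounded in number.

The sums $\sum_{|\mathbf i|=m}e^{-X(\mathbf i)}$ tend to $0$ [2, Section 1]. Decomposing at the root therefore gives $D=\sum_ie^{-X_i}D_i$, with independent copies $D_i$. Hence $\operatorname{Prob}[D=0]$ equals its own $k$th power, and so it is $0$.

Let $A=\exp(c_D+1-\gamma_E)$, where $\gamma_E$ is Euler's constant. With $G$ an independent standard Gumbel variable, define
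$$Y=G+\ln(AD),\qquad \varphi(y)=\operatorname{Prob}[Y>y]=1-E\exp(-Ae^{-y}D).$$
Write $\vec\varphi(y)=(\varphi(y+X_i))_{i\le k}$. The decomposition of $D$ gives
$$\varphi(y)=E\,\Phi(\vec\varphi(y)). \tag{4}$$

**Lemma 2.** *We have $\varphi(y)=Ae^{-y}(y+R(y))$, where $R(y)\to0$ and $R'(y)\to0$ as $y\to\infty$. Moreover,*
$$Ae^{-y}\big(\tilde ER(y+\xi)-R(y)\big)=E\,Q(\vec\varphi(y)). \tag{5}$$

*Proof.* Let $H(z)=E\min(D,z)$ and $\rho(s)=H(e^s)-s-c_D-1$. By (3), $\rho(s)=O(1+|s|)$ and $\rho(s)\to0$ as $s\to\infty$. Integration by parts gives
$$(1-Ee^{-tD})/t=\int_{\mathbb R}H(e^s/t)\,e^{s-e^s}ds .$$
Take $t=Ae^{-y}$. Since $\int se^{s-e^s}ds=-\gamma_E$, we get $R(y)=\int\rho(y-\ln A+s)e^{s-e^s}ds$. The kernel and its derivative decay exponentially, so both limits follow by dominated convergence. Identity (5) is (4) combined with $\tilde E\xi=0$. ∎

## 3 Span Recurrences

Our assumption on the toll is the following.

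**(B)** For large $n$, $b(n)=B(\ln n)$, where $B$ is $C^3$ and tends to infinity. The function $\kappa=B'/B$ is positive and tends to $0$. For every $\gamma>0$, $\kappa'=O(\kappa^{2-\gamma})$ and $\kappa''=O(\kappa^{3-\gamma})$.

Assume (A) and (B). For large $n$, the centering is $u(n)=U(\ln n)$, where $U$ is any function with
$$U'=\frac B\theta(\lambda-\delta),\qquad \delta=a\,v^{1/3}\kappa^{2/3}+d\kappa-\frac{\kappa'}{2\kappa}. \tag{6}$$

We use the following functions of $L=\ln n$:
$$\varepsilon=(\kappa/v)^{1/3},\qquad \tau=\frac{\kappa'}{3\kappa^2},\qquad \ell=\ln(1/\varepsilon),\qquad t_0=\ell^2 .$$
We write $\tilde O(\varepsilon^j)$ for a quantity that is $O(\varepsilon^{j-\gamma})$ for every $\gamma>0$. A quantity is *negligible* if it is $O(\varepsilon^j)$ for every $j$. By (B),
$$\tau=\tilde O(1),\qquad \tau'=\tilde O(\varepsilon^3),\qquad \varepsilon'=v\tau\varepsilon^4 . \tag{7}$$
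In particular $(1/\varepsilon)'\to0$. It follows that $1/\varepsilon=O(L)$, and that $\varepsilon(L-t)\sim\varepsilon(L)$ uniformly for $0\le t\le t_0$. It also follows that $e^{t_0}n^{-c}$ is negligible for every $c>0$. Since $\tilde Ee^\xi<\infty$, the event $T>t_0$ contributes a negligible amount to each moment of $T$.

**The bounding functions.** Let $f(x)=\operatorname{Ai}(x-a)/\operatorname{Ai}'(-a)$. Then
$$f''=(x-a)f,\qquad f(0)=0,\qquad f'(0)=1,\qquad f>0\text{ on }(0,\infty).$$
The function $f$ and each of its derivatives are $O(e^{-x^{3/2}/2})$ on $[0,\infty)$. Put
$$c_1=\frac\mu{3\sigma^2},\qquad c_2=\frac{\sigma^2-\theta^2}{2\theta},\qquad c_3=1-\frac{\sigma^2}\theta,$$
so that $d=c_2+(c_3-c_1)/2$. For $y\ge0$ we always write $x=\varepsilon y$, and we define
$$P(x)=\frac{\tau x^2-(c_1+c_3)(x^2-2ax)}4,\qquad \psi(L,y)=\frac{f(x)}\varepsilon\big(1+\varepsilon P(x)\big),\qquad g(L,y)=\sqrt x .$$
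The function $\psi$ describes the tail, and $g$ will absorb errors.

Fix $\eta\in(0,1/2]$, and let
$$\Gamma(x)=\tfrac19x^{-3/2}+\tfrac12(x-a-1)\sqrt x,\qquad \Lambda(x)=x^{-3/2}+x\ge1 .$$
We have $\Gamma\ge\Lambda/20$ outside a compact subset of $(0,\infty)$, and $f$ is bounded away from $0$ on that subset. We can therefore fix $\omega>0$ so small that
$$\tfrac14\eta f+\omega\Gamma\ge\omega\Lambda/20\quad\text{on }(0,\infty). \tag{8}$$
From now on, constants may depend on $\eta$ and $\omega$. Define
$$F^\pm(L,y)=\begin{cases}(1\pm\eta)\varphi(y),&y\le0,\\ Ae^{-y}\big[(1\pm\eta)(\psi(L,y)+R(y))\pm\omega g(L,y)\big],&y>0.\end{cases}$$

**Lemma 3.** *For large $L$ and all $y\ge0$:*

1. $|F^\pm-(1\pm\eta)\varphi|\le C\sqrt\varepsilon\,(1+y)^2e^{-y}$.
2. $|F^\pm|\le Ce^{-y}\min(1+y,\ \varepsilon^{-1}+\sqrt y)$.
3. $F^+\ge0$.
4. *For $x\ge\ell/2$, we have $F^-\le0$, and $F^+$ is decreasing in $y$.*

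*Proof.* Uniformly in $y\ge0$,
$$\partial_y^j\psi=O(\varepsilon^{j-1})\qquad(0\le j\le4). \tag{9}$$
At $y=0$ we have $\psi=0$ and $\partial_y\psi=1$. Hence $|\psi-y|\le C\varepsilon y^2$ and $|\psi|\le C\min(y,1/\varepsilon)$, which gives parts 1 and 2.

For $x\ge\ell/2$, both $\psi$ and $\partial_y\psi$ are negligible. In this range $R$, $R'$ and $\partial_yg$ tend to $0$ uniformly, while $g$ tends to infinity. This gives part 4.

For part 3, note that $y+R(y)\ge c(1+y)$ and $|\psi-y|\le Cxy$. So $\psi+R>0$ when $x$ is below a small constant $x_1$. For $x\ge x_1$, we have $R=o(1)$ and $g\ge\sqrt{x_1}$, while $\psi$ is non-negative if $x\le\ell$ and negligible otherwise. ∎

Put $d_\pm=d-3\tau/2\mp\eta$ and
$$\delta_\pm=\delta\mp\eta\kappa=v\varepsilon^2(a+\varepsilon d_\pm).$$
Choose $L_0$ so that, for $L\ge L_0$, Lemma 3 holds, $b(n)=B(L)$, $\varepsilon\le1$, $|(1/\varepsilon)'|\le1$ and $|\delta_\pm|\le\lambda/2$. Let
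$$U_\pm(L)=\frac1\theta\int_{L_0}^LB\,(\lambda-\delta_\pm)=U(L)\pm\frac\eta\theta B(L)+\text{const}.$$
Write $\langle z\rangle=\min(1,\max(0,z))$. For $n\ge e^{L_0}$, define
$$F_n^\pm(r)=\langle F^\pm(L,y)\rangle,\qquad y=\theta\,\frac{r-U_\pm(L)}{B(L)}.$$
For $n<e^{L_0}$, let $F_n^+(r)=\mathbf 1\{r<0\}$ and $F_n^-=0$.

**One step of the recurrence.** Fix $n$, $r$ and a sign, and let $y$ be as above. For $0\le t\le L-L_0$, a subproblem of size $ne^{-t}$ with threshold $r-b(n)$ has the coordinate
$$y(t)=\theta\,\frac{r-B(L)-U_\pm(L-t)}{B(L-t)}.$$
This satisfies
$$y(0)=y-\theta,\qquad y'(t)=\lambda-\delta_\pm(L-t)+\kappa(L-t)\,y(t). \tag{10}$$
For $T\le t_0$, define $\Delta$ by $y(T)=y+\xi+\Delta$. For a function $\chi(L,y)$, put
$$\mathcal L\chi=\tilde E\big[e^{-\Delta}\chi(L-T,\,y+\xi+\Delta);\ T\le t_0\big].$$
By the definition of $\tilde E$,
$$\sum_iE\big[e^{-y(T_i)}\chi(L-T_i,y(T_i));\ T_i\le t_0\big]=e^{-y}\mathcal L\chi. \tag{11}$$

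**Lemma 4.** *If $y_0$ is a large enough constant, then the following hold uniformly for $y_0\le y\le\ell/\varepsilon$ as $L\to\infty$:*
$$\mathcal L\psi-\psi=\mp\tfrac12\sigma^2\eta\,\varepsilon^2f(x)+\tilde O(\varepsilon^3),$$
$$\mathcal Lg-g\le-\sigma^2\varepsilon^2\Gamma(x),$$
$$\mathcal LR=\tilde ER(y+\xi)+o(\varepsilon^2\Lambda(x)).$$

*Proof.* Take $y_0\ge2\theta+2$, so that $y+\xi$ and $y(T)$ are both at least $y/2$. For $t\le t_0$, equation (10) first gives $y(t)=y-\theta+\lambda t+\tilde O(\varepsilon^2)$. Substituting this back and using (7), we get
$$y'(t)=\lambda-\delta_\pm+\kappa\,(y-\theta+\lambda t)+\tilde O(\varepsilon^5),$$
with coefficients evaluated at $L$. Integration yields
$$\Delta=v\varepsilon^2(x-a)T+v\varepsilon^3\Big(\frac{\xi^2-\theta^2}{2\lambda}-d_\pm T\Big)+\tilde O(\varepsilon^5). \tag{12}$$

*The function $\psi$.* By (7), $\partial_L\psi=v\tau\varepsilon^2(xf'-f)+\tilde O(\varepsilon^3)$. This expression changes by $\tilde O(\varepsilon^3)$ when $L$ and $y$ move by $O(t_0)$. By (9) and Taylor's theorem, the integrand in $\mathcal L\psi$ is therefore
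$$\psi+\xi\psi_y+\frac{\xi^2}2\psi_{yy}+\frac{\xi^3}6\psi_{yyy}-\Delta\psi+\Delta(1-\xi)\psi_y-Tv\tau\varepsilon^2(xf'-f)+\tilde O(\varepsilon^3).$$
Insert (12) and take expectations, using
$$v\tilde ET=\frac{\sigma^2}2,\qquad \frac\mu6=\frac{\sigma^2}2c_1,\qquad v\tilde E\frac{\xi^2-\theta^2}{2\lambda}=\frac{\sigma^2}2c_2,\qquad v\tilde E[T(1-\xi)]=\frac{\sigma^2}2c_3 .$$
Up to $\tilde O(\varepsilon^3)$, the quantity $2(\mathcal L\psi-\psi)/\sigma^2$ equals
$$\varepsilon\big[f''-(x-a)f\big]+\varepsilon^2\big[(Pf)''-(x-a)Pf+c_1f'''+(d_\pm-c_2)f+c_3(x-a)f'-\tau(xf'-f)\big].$$
The first bracket vanishes. Since $f'''=f+(x-a)f'$, the second is
$$\big[P''+c_1+d_\pm-c_2+\tau\big]f+\big[2P'+(c_1+c_3)(x-a)-\tau x\big]f'.$$
By the definitions of $P$ and $d_\pm$, this equals $\mp\eta f$.

*The function $g$.* The integrand in $\mathcal Lg$ is
$$\sqrt x\,\Big[\sqrt{1+\xi/y}-\Delta+O\big(|\Delta|(1+|\xi|)/y\big)+\tilde O(\varepsilon^3)\Big].$$
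We have $\sqrt{1+z}\le1+z/2-z^2/8+z^3/16$ for $z\ge-1$. So for large $y_0$, the first term has expectation at most $1-\sigma^2/(9y^2)$. By (12) and $x/y=\varepsilon$, the other terms contribute
$$-\tfrac12\sigma^2\varepsilon^2(x-a)+O(\varepsilon^2/y)+\tilde O(\varepsilon^3).$$
For large $y_0$ and $L$, the two errors total at most $\sigma^2\varepsilon^2/2$. This proves the inequality.

*The function $R$.* Let $\bar R(y)=\sup_{z\ge y/2}(|R(z)|+|R'(z)|)$. By (12),
$$|\mathcal LR-\tilde ER(y+\xi)|\le C\varepsilon^2(1+x)\bar R(y)+\tilde O(\varepsilon^3).$$
If $y\le\varepsilon^{-1/2}$, then $x\le1$ and $\Lambda(x)\ge\varepsilon^{-3/4}$. Otherwise $\bar R(y)=o(1)$ and $1+x\le2\Lambda(x)$. In both cases the error is $o(\varepsilon^2\Lambda(x))$. ∎

The next lemma lets us replace the actual sizes by their limits. Let $t_i=\ln(n/h_i(n))\in(0,\infty]$ for $1\le i\le k$.

**Lemma 5.** *Suppose that $|J(t)|\le Ne^{-\lambda t/4}$ on $[0,\infty]$, and that $|J'|\le N$ on $[0,t_0]$. Then $E|J(t_i)-\mathbf 1\{T_i\le t_0\}J(T_i)|$ is at most $N$ times a negligible quantity that does not depend on $J$.*

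*Proof.* By (A) and Markov's inequality, $|e^{-t_i}-e^{-T_i}|\le n^{-c/2}$ outside an event of probability $O(n^{-c/2})$. Assume this inequality. If $\min(t_i,T_i)\le t_0-1$, then $|t_i-T_i|=O(e^{t_0}n^{-c/2})$ is negligible, and we use the bound on $J'$. Otherwise both terms are at most $Ne^{-\lambda(t_0-1)/4}$ in absolute value. ∎

**Lemma 6.** *For all large $n$, $(\mathcal TF^+)_n\le F_n^+$ and $(\mathcal TF^-)_n\ge F_n^-$.*

*Proof.* We distinguish three ranges of $y$. The first argument works for every fixed $y_0$, and the value of $y_0$ is chosen in the second.

*Case 1: $y\le y_0$.* For bounded $t$, equation (10) gives $y(t)=(1+o(1))(y-\theta)+\lambda t+o(1)$, with errors independent of $y$. The function $\varphi$ is continuous with limits at $\pm\infty$, and $t_i-T_i\to0$ in probability. By Lemma 3(1), uniformly in $y$,
$$F^\pm(L,y)\to(1\pm\eta)\varphi(y),\qquad (\mathcal TF^\pm)_n(r)\to E\,\Phi\big(\langle(1\pm\eta)\vec\varphi(y)\rangle\big),$$
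where $\langle\cdot\rangle$ acts on each coordinate.

For the lower sign, the second limit exceeds the first, by (2) and (4). The difference is continuous and tends to $\eta-\eta^k>0$ as $y\to-\infty$. It is therefore bounded away from $0$ on $(-\infty,y_0]$, which suffices.

For the upper sign, $F_n^+(r)=1$ when $y$ is below a constant, so we may restrict $y$ to a compact interval. With $q=\langle(1+\eta)\vec\varphi(y)\rangle$, inequality (2) gives
$$\Phi(q)<(1+\eta)\,\Phi\big(q/(1+\eta)\big)\le(1+\eta)\,\Phi(\vec\varphi(y)).$$
By (4) and compactness, there is again a uniform gap between the two limits.

*Preparation for $y\ge y_0$.* Let $J(t)=F^\pm(L-t,y(t))$ for $t\le L-L_0$, and $J(t)=0$ otherwise. Put $p_i=J(t_i)$. Since $y\ge\theta$ and $U_\pm\ge0$, we have $r\ge b(n)$. Hence
$$F^\pm_{h_i(n)}(r-b(n))=\langle p_i\rangle,$$
including when $h_i(n)<e^{L_0}$.

By (10), $y(t)\ge y-\theta+\lambda t/2$. Also $1/\varepsilon(L-t)\le1/\varepsilon+t$. So Lemma 3(2) gives
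$$|p_i|\le Cye^{-y},\qquad |J(t)|\le Ne^{-\lambda t/4}\quad\text{with }N=Ce^{-y}(\varepsilon^{-1}+\sqrt y).$$
The first partial derivatives of $F^\pm$ at $(L-t,z)$ are also $O(N)$ for $t\le t_0$ and $z\ge y-\theta$. None of these constants depends on $y_0$.

*Case 2: $y_0\le y\le\ell/\varepsilon$.* Here $y'(t)=O(1)$ for $t\le t_0$, so Lemma 5 applies to $J$. Define the margin
$$\mathcal E=Ae^{-y}\sigma^2\omega\,\varepsilon^2\Lambda(x)/20\ \ge\ c\sqrt\varepsilon\,y^{-3/2}e^{-y}.$$
By Lemma 5 and (11),
$$E\sum_ip_i=Ae^{-y}\big[(1\pm\eta)(\mathcal L\psi+\mathcal LR)\pm\omega\mathcal Lg\big]+o(\mathcal E).$$
Lemma 4, (5) and (8) now give
$$\pm\Big(E\sum_ip_i-F^\pm(L,y)-(1\pm\eta)E\,Q(\vec\varphi(y))\Big)\le-(1-o(1))\,\mathcal E. \tag{13}$$

It remains to handle the nonlinear term. Let $q=(1\pm\eta)\vec\varphi(y)$. By Lemma 5, Lemma 3(1) and $\Delta=\tilde O(\varepsilon^2)$,
$$E|p_i-q_i|\le C\sqrt\varepsilon\,y^2e^{-y}.$$
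All $|p_i|$ and $q_i$ are at most $Cye^{-y}$, which is below $1$ for large $y_0$. Every monomial of $Q$ has degree at least two, so
$$E|Q(p)-Q(q)|\le C\sqrt\varepsilon\,y^3e^{-2y}.$$
Fix $y_0$ so large that this is at most $\mathcal E/2$. By (2),
$$\pm\big((1\pm\eta)Q(\vec\varphi)-Q(q)\big)=\pm\big(\Phi(q)-(1\pm\eta)\Phi(\vec\varphi)\big)\le0 .$$
Adding these estimates to (13) gives $\pm(E\Phi(p)-F^\pm(L,y))\le0$ for large $n$.

Truncation preserves these inequalities. For the upper sign, $\langle p_i\rangle=p_i$ by Lemma 3(3). For the lower sign, $\langle p_i\rangle\ge p_i$. In both cases $(\mathcal TF^\pm)_n$ takes values in $[0,1]$.

*Case 3: $y\ge\ell/\varepsilon$.* By Lemma 3(4), $F_n^-(r)=0$, so only the upper sign remains. Since $\kappa y\ge v\varepsilon^2\ell$, equation (10) gives $y'(t)\ge\lambda+\varepsilon^2$ for $t\le t_0$. By Lemma 3(4), replacing $y(t)$ by $y-\theta+(\lambda+\varepsilon^2)t$ on $[0,t_0]$ can only increase $J$. Lemma 5 applies to the modified function.

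Let $\hat{\mathcal L}$ be $\mathcal L$ with $\Delta$ replaced by $\varepsilon^2T$. The union bound gives
$$(\mathcal TF^+)_n(r)\le Ae^{-y}\big[(1+\eta)(\hat{\mathcal L}\psi+\hat{\mathcal L}R)+\omega\hat{\mathcal L}g+o(\varepsilon^2\sqrt x)\big].$$
Both $\psi$ and $\hat{\mathcal L}\psi$ are negligible. By (5), $\tilde ER(y+\xi)-R(y)=O(y^2e^{-y})$. Since $R,R'\to0$, it follows that $\hat{\mathcal L}R=R+o(\varepsilon^2)$. Finally, concavity of the square root gives
$$\hat{\mathcal L}g\le\sqrt x\,\big(1+\tilde O(\varepsilon^3)\big)\,\tilde E\Big[e^{-\varepsilon^2T}\Big(1+\frac{\xi+\varepsilon^2T}{2y}\Big)\Big]=\sqrt x\,\Big(1-\frac{\varepsilon^2}\alpha+o(\varepsilon^2)\Big).$$
Hence $(\mathcal TF^+)_n(r)\le F^+(L,y)$ for large $n$. ∎

We can now prove the general result.

**Theorem 3.** *Let $S$ satisfy (1), assume (A) and (B), and define $u$ by (6). Put $Y_n=\theta(S(n)-u(n))/b(n)$.*

*(a) $Y_n\to Y$ in distribution.*

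*(b) There is a constant $C$ such that, for all large $n$ and all $w\ge0$,*
$$\operatorname{Prob}[S(n)>u(n)+w\,b(n)]\le C(1+w)\,M(\lambda)^w .$$

*(c) For every fixed $x_0$, uniformly for $0<y\le x_0/\varepsilon$,*
$$\operatorname{Prob}[Y_n>y]=(1+o(1))\operatorname{Prob}[Y>y]\;\frac{\operatorname{Ai}(\varepsilon y-a)}{\varepsilon y\operatorname{Ai}'(-a)} .$$

*(d) If there is $c>0$ such that $\max_ih_i(n)\ge cn$ almost surely for all large $n$, then all moments of $Y_n$ converge to those of $Y$.*

By (a) and Lemma 2, the bound in (b) is optimal, up to the constant $C$, among bounds that do not depend on $n$.

*Proof.* Each $F_n^+$ equals $1$ near $-\infty$, and each $F_n^-$ vanishes near $+\infty$. Lemmas 1 and 6 therefore give, for large $n$ and all $y$,
$$\big\langle F^-(L,y+\eta+o(1))\big\rangle\le\operatorname{Prob}[Y_n>y]\le\big\langle F^+(L,y-\eta+o(1))\big\rangle. \tag{14}$$
The $o(1)$ terms are constants divided by $b(n)$, and do not depend on $y$.

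(a) By Lemma 3(1), every limit point of $\operatorname{Prob}[Y_n>y]$ lies between $(1-\eta)\varphi(y+\eta)$ and $(1+\eta)\varphi(y-\eta)$. Let $\eta\to0$.

(b) Take $\eta=1/2$ and $y=\theta w$, and recall that $e^{-\theta}=M(\lambda)$. For $y\ge1$ apply Lemma 3(2). For $y<1$ enlarge $C$.

(c) By passing to subsequences, it suffices to treat bounded $y$ and $y\to\infty$. The first case follows from (a), since $\varphi$ is continuous and positive. In the second case, $\psi(L,y+O(1))\sim f(\varepsilon y)/\varepsilon\to\infty$, while $R$ and $g$ stay bounded. By (14), the ratio of $\operatorname{Prob}[Y_n>y]$ to $Ae^{-y}f(\varepsilon y)/\varepsilon$ has all its limit points in $[(1-\eta)e^{-\eta},(1+\eta)e^\eta]$. Let $\eta\to0$ and use $\varphi(y)\sim Aye^{-y}$.

(d) In view of (b), it suffices to prove a uniform exponential bound on the lower tail. Decrease $c$ and choose $n_1$ so that the following hold for $n\ge n_1$. One part has size at least $cn$ almost surely, and two parts do with probability at least $1/2$. Also, $b(h)\le b(n)$ and $u(n)-u(h)\le C_1b(n)$ for $cn\le h\le n$, with a constant $C_1>0$.

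Set $u(n)=0$ at small sizes where it is undefined. Let $C_0=\max_{n<n_1}|u(n)|$ and
$$\pi_j=\sup_n\operatorname{Prob}[S(n)<u(n)-C_0-jC_1b(n)].$$
Sizes below $n_1$ contribute $0$, so (a) implies $\pi_j\to0$. For $n\ge n_1$, the event with index $j+1$ forces the event with index $j$ in every part of size at least $cn$. By independence, $\pi_{j+1}\le\pi_j(1+\pi_j)/2$. Hence $\pi_j$ decays geometrically. ∎

## 4 Examples

**Tolls.** Condition (B) holds for $B(L)=L^p$ with $p>0$, for $L/\ln L$, for $\ln L$, and for $\exp(L^p)$ with $0<p<1$. For $B=L^p$ we have $\kappa=p/L$ and $\kappa'/\kappa=-1/L$. Integrating (6) gives Theorem 2.

**Quicksort.** Take $V_1$ uniform, $V_2=1-V_1$, $h_1=\lfloor nV_1\rfloor$ and $h_2=n-1-h_1$. Then $M(s)=2/(1+s)$, so $\lambda=\alpha-1$ and $\theta=\ln(\alpha/2)=1-1/\alpha$. The variable $T$ is exponential with rate $\alpha$. Hence
$$\sigma^2=\theta^2,\qquad \mu=2\theta^3,\qquad v=\alpha\theta^2/2,\qquad d=\tfrac12-\tfrac56\theta .$$
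Since $\max(h_1,h_2)\ge(n-1)/2$, Theorem 1 follows.

The first two terms do not depend on how the toll is rounded. Suppose the toll is $cL+O(1)$ with $c>0$, as for $\lceil\log_2n\rceil$. The span is monotone in the toll, so comparison with $B=cL\pm C$ gives
$$E\,S(n)=c\,\big(2.1555\ldots L^2-2.4735\ldots L^{4/3}\big)+O(L).$$

With a median-of-three pivot, $V_1$ has the Beta$(2,2)$ law and $h_1=1+\operatorname{Bin}(n-3,V_1)$. So (A) holds, with $M(s)=12/((s+2)(s+3))$. The two coefficients above become approximately $1.60$ and $1.52$.

**Work and span together.** Return to the setting of Theorem 1, and let $W(n)$ be the number of comparisons. Drive the algorithm with the same uniform splits that define $D$. Let $I_{\mathbf i}$ be the product of the split proportions on the path to $\mathbf i$. The martingale
$$Z_m=m+2\sum_{|\mathbf i|=m}I_{\mathbf i}\ln I_{\mathbf i}$$
converges in mean square to the usual quicksort limit $Z$ [15].

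**Corollary 4.** *For quicksort on distinct keys with toll $\ln n$,*
$$\Big(\frac{W(n)-EW(n)}n,\ Y_n\Big)\to\big(Z,\ G+\ln(AD)\big)$$
*in distribution, where $G$ is independent of $(Z,D)$.*

*Proof.* Condition on the $\sigma$-field $\mathcal F_m$ generated by the first $m$ levels of splits. The sizes at depth $m$ are $nI_{\mathbf i}+O(m)$, and are at most $nI_{\mathbf i}$.

Recall that $EW(n)=2n\ln n+cn+o(n)$ for a constant $c$, and that $\operatorname{Var}W(n)=O(n^2)$. So the conditional mean of the first coordinate tends to $Z_m$. Its expected conditional variance is at most $C\,E\sum_{|\mathbf i|=m}I_{\mathbf i}^2=C(2/3)^m$.

Each toll in the first $m$ levels is $(1+o(1))L$. Applying Theorem 3(a) at depth $m$, and using $D=\sum_{|\mathbf i|=m}e^{-X(\mathbf i)}D_{\mathbf i}$, we get
$$\operatorname{Prob}[Y_n\le y\mid\mathcal F_m]\to\prod_{|\mathbf i|=m}\big(1-\varphi(y+X(\mathbf i))\big)=\operatorname{Prob}[Y\le y\mid\mathcal F_m].$$
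Hence, for a bounded Lipschitz function $\chi$,
$$E\Big[\chi\Big(\frac{W(n)-EW(n)}n\Big);\,Y_n\le y\Big]=E[\chi(Z_m);\,Y\le y]+O\big((2/3)^{m/2}\big)+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. ∎

## 5 Conclusion and Related Work

Under (A) and (B), the span can be located to within a bounded number of tolls by solving one equation for $\lambda$ and evaluating the integral (6). The bounds of Karp [9] and Tassarotti [17] need only an expectation bound on the split, and so they apply in situations that ours do not. In particular, we have not treated dependent calls or limiting splits with atoms, such as those of tries. Nor do we have a closed form for $EY$.

For the toll $b=1$, Devroye [4] found the constant $\alpha$ for binary search trees. Reed [14] and Drmota [5] obtained the $\ln\ln n$ correction and bounded variance. Corre [3] showed that the distribution of the height oscillates around a randomly shifted Gumbel law. Broutin, Devroye and McLeish [1] give the leading term for heights with random edge weights. For polynomial tolls, see Grübel and Rösler [8] on the worst case of quickselect, and Rüschendorf and Schopp [16] on tail bounds. We know of no published second-order term or limit law for the span with a logarithmic toll.

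The mechanism behind the Airy term is known from branching processes with decreasing variance. In our setting early tolls are the largest, so the critical path must stay close to the largest subproblems at every depth. The corresponding slowdown of branching Brownian motion was found by Fang and Zeitouni [7]. Its Airy constant was identified by Nolen, Roquejoffre and Ryzhik [12] and by Maillard and Zeitouni [10]. The latter prove convergence in law after an unspecified bounded shift, and tail estimates up to constant factors. Mallein [11] obtains the first two terms for time-inhomogeneous branching random walks. Xie [18] proves tightness for Gaussian models whose variance decays as a power of time.

In those models the environment is a function of time. They do not include (1), where the toll depends on the size reached along each path. Theorem 3 also reaches a finer precision, since it determines the centering to $o(1)$ on the scale of the fluctuations and the tail up to a factor $1+o(1)$.

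Our proof borrows two techniques. Matching a travelling wave to the solution of a linear boundary problem is standard for the Fisher–KPP equation; see [13]. Airy functions with polynomial corrections were used as inductive upper and lower bounds for a linear counting recurrence by Elvey Price, Fang and Wallner [6].
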